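# Randomizing the Training Data Is an Optimal Defense Against Reconstruction in One-Shot Learning with Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Barzilai et al. showed that, for many kernels, the exact outputs of a kernel model determine its training data. We ask whether some other model could be as accurate and reveal less. We answer this for one-shot tasks with independent features. The training set has $N$ records, each made of $d\ge\log^{40}N$ i.i.d. symbols from a fixed finite alphabet. The labels are arbitrary and may be binary. Test inputs are noisy views of the records, with per-symbol correlation of order $\sqrt{\log N/d}$.

For every per-symbol loss with finitely many possible guesses, we give a single-letter formula for a threshold $D$. From any stateless classifier, a polynomial-time attack that sees only predicted labels recovers records to loss $D+o(1)$. The expected fraction recovered is at least the accuracy minus the majority baseline, up to $o(1)$. The attack outputs a list of polynomial size. Given polylogarithmically many independent views of each record, it can instead output one guess per record using $\tilde O(Nd)$ queries. Conversely, strictly above the learnability threshold, an RBF kernel classifier trained on randomized records matches both the loss and the fraction to arbitrary precision, even against an unbounded attacker who holds its parameters.

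## 1 Introduction

Barzilai et al. (2025) proved that hiding the parameters of a kernel model does not protect its training set. For strictly positive definite, almost analytic kernels, about $Nd$ exact evaluations determine $N$ training points in $\mathbb R^d$. Their motivation was broader. Memorization is necessary for accuracy on some tasks (Brown et al., 2021), and they asked when it becomes a vulnerability under query access.

An attack on one family of models cannot settle this. The owner may change the architecture, release only labels, add noise or decoys, or obfuscate the decision rule. We therefore study the following question: *among all models of a given accuracy, how little can one reveal to an efficient attacker who only queries it?*

We answer it asymptotically for the tasks of Section 3. In these tasks, records have many i.i.d. discrete features, each test input is weakly correlated with one record, and the model keeps no state between queries. Our contributions are as follows.

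1. We give two polynomial-time, label-only attacks that work against every such model. They recover individual records even when there are only two labels. One uses a few independent noisy views of each record and $\tilde O(Nd)$ queries. The other uses no auxiliary data and outputs a list.

2. We determine the best achievable reconstruction loss for every fixed alphabet, noise channel and per-symbol loss. Strictly above the learnability threshold, an optimal defense randomizes each symbol independently and publishes a kernel classifier. Against an optimal defender, an efficient attacker with label access does as well as an unbounded attacker with the parameters.

3. We show that nontrivial reconstruction with one guess per record needs $\tilde\Omega(Nd)$ label queries. Without auxiliary data, and strictly above the threshold, it needs a list polynomially longer than the training set.

Brown et al. left efficient recovery as a direction for future research. Their hypercube singleton task is a special case of ours. There, any learner with accuracy $A$ yields a list of $N^{1+o(1)}$ strings that contains, in expectation, at least $(A-o(1))N$ records up to $o(d)$ wrong bits each.

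## 2 Related Works

**Data Reconstruction.** Most attacks exploit a known form of the model. Examples include networks at KKT points (Haim et al., 2022), random features (Iurada et al., 2025) and kernel expansions (Barzilai et al., 2025). Model inversion (Fredrikson et al., 2015; Kahla et al., 2022) looks for a representative of a class, whereas a class here may contain half of the records. Attacks that assume only accuracy go back to Dinur and Nissim (2003), who treated linear queries. Levi and Dagan (2026), building on Attias et al. (2024), give an efficient attack on every accurate learner for a convex optimization problem. Their attacker receives the learned parameter and designs a learner-dependent distribution. Our distribution is fixed in advance, and the model is accessed only through its labels.

**Necessary Memorization.** Feldman (2020) showed that long-tailed data can force the memorization of labels. Brown et al. (2021) proved that near-optimal learners for cluster labeling retain $\Omega(Nd)$ bits about their sample, and attacked particular networks experimentally. Feldman et al. (2025) extended such bounds to other cluster distributions and sample sizes. These lower bounds concern mutual information and do not provide an efficient attack on arbitrary models.

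**Techniques.** Our formula is an optimization of privacy-funnel type (Makhdoumi et al., 2014), written over posteriors as in Kamenica and Gentzkow (2011). The defense is a form of randomized response (Warner, 1965). Our first attack resembles the sweeping process of Moreau (1977) and decision-based adversarial attacks (Brendel et al., 2018). The last stage of our second attack uses a discrete analogue of the Föllmer drift (see Lehec, 2013; Eldan, 2018). Lemma 9 uses the standard truncated second moment method. To separate records that share a label, we add convex constraints that force the recovered directions to be nearly orthogonal.

## 3 Preliminaries on One-Shot Tasks

Fix finite alphabets $\mathcal X$, $\mathcal Z$ and $\hat{\mathcal X}$ for records, inputs and guesses. Fix full-support distributions $P$ on $\mathcal X$ and $\pi$ on $\mathcal Z$. Let $H$ be the space of mean-zero functions in $L^2(\pi)$. Fix a feature map $x\mapsto h_x\in H$ with
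$$\sum_xP(x)h_x=0,\qquad I_{\max}:=\sum_xP(x)\|h_x\|^2>0 .$$

The records $x_1,\dots,x_N$ are drawn independently from $P^d$. Their labels $y_1,\dots,y_N\in[C]$ are arbitrary and fixed in advance, with $2\le C\le N$. A *view* of $x_j$ is a string $z\in\mathcal Z^d$ with independent coordinates distributed as
$$\Pr(z_k=b)=\pi(b)\big(1+\rho\,h_{x_{jk}}(b)\big).$$
Any joint law of two symbols with marginals $P$ and $\pi$ has this form, and $\rho$ scales their dependence. One can think of $x_j$ as the only training example from a rare subpopulation, and of $z$ as a test example from it.

A *learner* is any randomized map from training sets to models. A *model* is any randomized map $f:\mathcal Z^d\to[C]$ that uses fresh randomness on each call. The accuracy $\mathrm{acc}$ is the probability that $f(z)=y_j$ for a uniform $j$ and a view $z$ of $x_j$, taken over all the randomness. Let $\mathrm{acc}_0$ be the frequency of the most common label.

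Fix a loss $\ell:\mathcal X\times\hat{\mathcal X}\to[0,1]$. The loss of a guess $\hat x$ on a record $x$ is $d^{-1}\sum_k\ell(x_k,\hat x_k)$. The attacker knows the task. Throughout, logarithms are natural, $N\to\infty$, and
$$d\ge\log^{40}N,\qquad I_N:=\frac{2\log N}{\rho^2d}\to I\in(0,I_{\max}],\qquad \kappa:=I_{\max}/I. \tag{1}$$
Thus $\kappa\ge1$ measures the strength of the signal, and $\kappa=1$ is the learnability threshold (see Section 5). Running times count arithmetic operations, random draws, queries, and exact solutions of explicit linear or second-order cone programs of polynomial size.

For a distribution $p$ on $\mathcal X$, write
$$h_p=\sum_xp(x)h_x,\qquad \mathsf r(p)=\min_{\hat x}\sum_xp(x)\ell(x,\hat x).$$

**Definition 1.** The *reconstruction threshold* is
$$D(I)=\max\big\{\mathbb E\,\mathsf r(p)\ :\ \mathbb E\,p=P,\ \ \mathbb E\|h_p\|^2\ge I\big\},$$
where the maximum is over random distributions $p$ on $\mathcal X$. The loss of blind guessing is $D_0=\mathsf r(P)$.

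The maximum exists by compactness. Here $p$ is the posterior of a symbol after it has been randomized, and $\mathbb E\|h_p\|^2$ is the signal that survives.

## 4 Query-Based Reconstruction Attacks

Let $\mathcal H=H^d$, with $\langle u,v\rangle=\sum_k\langle u_k,v_k\rangle$. For $w\in\mathcal H$ with $\|w\|_\infty\le1/2$, define
$$\pi_w=\bigotimes_k(1+w_k)\pi,\qquad g_y(w)=\Pr_{z\sim\pi_w}\big(f(z)=y\big).$$
Let $J(w)=(\nabla g_y(w))_{y\in[C]}\in\mathcal H^C$. We also regard elements of $\mathcal H^C$ as linear maps $\mathcal H\to\mathbb R^C$, with the Hilbert–Schmidt norm. A view of $x_j$ has law $\pi_{\mu_j}$, where $\mu_j=\rho(h_{x_{j1}},\dots,h_{x_{jd}})$. Put
$$L=\sqrt{2\log N},\qquad R=\rho\sqrt{dI_{\max}}+1,\qquad B=\{w\in\mathcal H:\|w\|\le R,\ \|w\|_\infty\le1/R\}.$$
By (1), $R=(\sqrt\kappa+o(1))L$. Call a nonzero $v\in\mathcal H$ a *witness* for record $j$ if
$$\langle v,\mu_j\rangle\ge(1-R^{-1/3})\,L\,\|v\|. \tag{2}$$
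Both attacks find witnesses and then decode them. They share two subroutines.

**Decode$(v)$.** Let $\mathcal P(v)$ be the polytope of tuples $(p_1,\dots,p_d)$ of distributions on $\mathcal X$ such that
$$\Big\|\frac1d\sum_kp_k-P\Big\|_1\le\frac1R,\qquad \rho\sum_k\langle h_{p_k},v_k\rangle\ge(1-R^{-1/3})L\|v\|.$$
By linear programming, find distributions $\nu_1,\dots,\nu_d$ on $\hat{\mathcal X}$ that minimize
$$\max_{p\in\mathcal P(v)}\ \frac1d\sum_k\mathbb E_{x\sim p_k,\,\hat x\sim\nu_k}\,\ell(x,\hat x).$$
Output independent samples $\hat x_k\sim\nu_k$. If $\mathcal P(v)$ is empty, output anything.

**Probe$(\xi,s,w)$**, for $\xi\in\mathcal Z^d$, $s\in[0,1)$ and $w\in B$. Form $z$ by keeping each $\xi_k$ independently with probability $s$, and otherwise redrawing it from $(1+w_k)\pi$. Define $\Gamma\in\mathcal H$ by
$$\langle\Gamma,v\rangle=\frac1{1-s}\sum_{k\text{ redrawn}}\frac{v_k(z_k)}{1+w_k(z_k)} .$$
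Query $f(z)$ and form $e_{f(z)}\otimes\Gamma\in\mathcal H^C$, where $e_y$ is a standard basis vector. Return the average of $d|\mathcal Z|$ independent repetitions with the same $\xi$.

The first attack starts at the unknown point $\mu_j$, which it can reach through views. It gradually replaces $\mu_j$ by known vectors while keeping the label distribution almost fixed.

> **Algorithm 1: Reconstruction with views**
>
> Set $T=\lceil R^3\rceil$ and $n=\lceil R^{11}\rceil$. For $j=1,\dots,N$:
>
> 1. Let $K_j=\{w\in B:\sum_{i<j}(|\langle w,u_i\rangle|-R^{-2})_+\le R^{11}\}$. Set $w_0=0$, and write $\bar w_t=t^{-1}\sum_{i<t}w_i$.
> 2. For $t=1,\dots,T-1$:
>    - Let $A_t$ be the average of Probe$(\xi,1-t/T,\bar w_t)$ over $n$ fresh views $\xi$ of $x_j$.
>    - From $n$ further views $\xi$, define $\hat\mu_t\in\mathcal H$ by $\langle\hat\mu_t,v\rangle=n^{-1}\sum_\xi\sum_kv_k(\xi_k)$.
>    - Let $w_t$ be the point of least norm in $\{w\in K_j:\|A_t(w-\hat\mu_t)\|\le R^{-2}\}$, or $0$ if this set is empty.
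> 3. Set $u_j=\bar w_T$ and output $\hat x_j=$ Decode$(u_j)$.

The second attack first converts the classifier into tests that rarely accept a random input. It then extracts witnesses from these tests. Its parameters are
$$\tau=\frac{R^{-6}}8,\quad \varepsilon=\frac{\tau^2}8,\quad T'=\Big\lceil\frac2{\tau^2}\Big\rceil,\quad M=\frac{RT'}{\varepsilon^2\tau^3},\quad \alpha=\frac{M/\varepsilon+1}N,$$
together with $n'=N^4d|\mathcal Z|$ and $Q=\lceil\exp(R^2/2+2R^{3/2})\rceil$.

**Sharpen$(\text{test},z)$.** Let $a(\cdot)$ be the acceptance probability of the test. For a prefix, let $F(\text{prefix})$ be $\alpha$ plus the mean of $a$ when the remaining symbols are drawn from $\pi$. Define
$$v_k(b)=\frac{F(z_{<k},b)}{F(z_{<k})}-1,\qquad w_k=\frac{v_k}{1+\|v_k\|_\infty}. \tag{3}$$
By running the test, estimate all the values $F(z_{<k},b)$ to within $1/(N^3d)$, with total failure probability at most $1/N$. Substitute the estimates into (3), using $F(z_{<k})=\sum_b\pi(b)F(z_{<k},b)$. Return the resulting $\hat w\in\mathcal H$.

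> **Algorithm 2: Reconstruction without auxiliary data**
>
> 1. Define a randomized map $\phi$. On input $z$, draw $s$ uniformly from $[0,1-R^{-2}]$ and compute Probe$(z,s,0)/(4R^4)$. Return this vector if its norm is at most $1$, and $0$ otherwise.
> 2. Set $K'_1=\mathcal H^C$. For $t=1,\dots,T'$, let $\psi_t(z)$ be the projection of $\phi(z)$ onto $K'_t$. Apply $\psi_t$ to $n'$ independent samples from $\pi^d$ to obtain $V_{t1},\dots,V_{tn'}$, and set
> $$K'_{t+1}=\Big\{W\in K'_t:\ \frac1{n'}\sum_i\big(|\langle W,V_{ti}\rangle|-\varepsilon\big)_+\le\frac MN\Big\}.$$
> 3. For each pair $t<t'\le T'$, repeat the following $Q$ times.
>    - Draw $z'\sim\pi^d$ and set $W=\psi_{t'}(z')$. Form the test that accepts $z$ when $\langle W,\psi_t(z)\rangle>2\varepsilon$.
>    - Run the test on $Q$ fresh samples $z\sim\pi^d$. For each accepted $z$, add Decode(Sharpen$(\text{test},z)$) to the list.
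> 4. Output the list, unless it has more than $RT'^2Q^2\alpha$ entries, in which case output nothing.

### 4.1 Use Cases

In both examples, the three alphabets coincide, $\pi=P$, and $\ell$ is the Hamming loss. A view copies each symbol with probability $\rho$ and redraws it otherwise, so $h_x(b)=\mathbf 1\{b=x\}/P(b)-1$.

**Uniform Symbols.** Let $P$ be uniform on $q$ symbols. Then $\|h_p\|^2=q\sum_xp(x)^2-1$ and $\mathsf r(p)\le1-\sum_xp(x)^2$. Equality holds for point masses and for $p=P$. Hence
$$D(I)=1-\frac{1+I}q,\qquad I_{\max}=q-1,$$
and random erasure attains the maximum. The hypercube singleton task of Brown et al. has $q=2$, distinct labels and $I=1$. It therefore has $D(I)=0$ and $\kappa=1$.

**Rare Attributes.** Let the symbols be bits with $P(1)=\beta<1/2$, and identify $p$ with $p(1)$. Then $\|h_p\|^2=(p-\beta)^2/(\beta(1-\beta))$. The risk $\mathsf r(p)=\min(p,1-p)$ is at most $p$ and at most $2p(1-p)$. This gives the upper bound in
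$$D(I)=\min\{\beta,\ 2\beta(1-\beta)(1-I)\}.$$
To attain it, call the right side $D$, and put mass $2D$ at $p=1/2$, mass $\beta-D$ at $p=1$, and the rest at $p=0$.

The theorems below therefore give a phase transition at $I=(1-2\beta)/(2-2\beta)$. Below it, there are models of accuracy $1-o(1)$ against which no attack gains a fixed amount of Hamming loss over the all-zero guess. Above it, every model whose accuracy exceeds the baseline by a constant allows such a gain.

## 5 Theoretical Guarantees

**Theorem 2.** *Consider a task from Section 3 that satisfies (1). There is a sequence $\eta_N\to0$ such that, for every learner, each of the following attacks runs in time $\mathrm{poly}(N,d)$ and recovers, in expectation, at least*
$$(\mathrm{acc}-\mathrm{acc}_0-\eta_N)\,N$$
*records to loss at most $D(I)+\eta_N$.*

*(a) Algorithm 1 uses $O(\log^7N)$ independent unlabeled views of each record, grouped by record. It makes $O(Nd\log^7N)$ queries and outputs one guess per record.*

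*(b) Algorithm 2 uses no views and outputs at most $N^{2\kappa-1+o(1)}$ guesses. A record counts as recovered if some guess attains the stated loss on it. The exponent of the running time depends on $\kappa$.*

**Theorem 3.** *Consider a task from Section 3 that satisfies (1) with $I<I_{\max}$, and fix $\eta\in(0,1)$. Let $y_0$ be a most common label, and let $S\subseteq\{j:y_j\ne y_0\}$ be fixed in advance. Some learner outputs an RBF kernel classifier on one-hot encoded inputs with*
$$\mathrm{acc}\ge\mathrm{acc}_0+|S|/N-o(1)$$
*and the following property. Take any attacker who receives the parameters and $O(\log^7N)$ independent views of each record, and outputs $e^{o(d)}$ guesses. With probability $1-o(1)$, every guess has loss at least $D(I)-\eta$ on every record in $S$, and at least $D_0-\eta$ on every other record.*

Thus the loss in Theorem 2 is optimal, and so is the number of records whenever $D(I)<D_0$. Taking $S=\emptyset$ shows that the views alone are useless for reconstruction.

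Theorem 2 is a statement about many records at once. If $|S|=N^{o(1)}$, the construction for Theorem 3 can classify these records correctly while keeping the loss above $D_0-\eta$ (Appendix A.5). Accuracy on a single record therefore does not make it recoverable. The term $\log N$ must come from the number of records, since there may be only two labels.

The proofs are in Appendix A. In Algorithm 1, $\mu_j$ is usually feasible in every program, so minimality of the norm gives $\langle u_j,\mu_j\rangle\ge\|u_j\|^2$. It remains to show that $u_j$ is long. The model behaves at $u_j$ almost as it does at $\mu_j$, and the sets $K_j$ make the vectors $u_j$ nearly orthogonal. No model can respond correctly to a constant fraction of $N$ such vectors unless their norms are at least about $\sqrt{2\log N}$. The same proof applies when $I_{\max}<I<\infty$. In that case no witness exists, so $\mathrm{acc}\le\mathrm{acc}_0+o(1)$ for every learner.

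In Algorithm 2, $\phi$ maps a view of $x_j$ to a weak fingerprint of that record. The projections suppress directions shared by many inputs and preserve the fingerprint. Comparing two projected fingerprints gives a test with false positive rate $N^{-1+o(1)}$, which Sharpen turns into a witness. Random inputs can replace views at polynomial cost, because the likelihood ratio of a view is typically polynomial in $N$.

## 6 Analysis

Fix $\eta>0$, and say that a guess *exposes* a string if its loss on that string is at most $D_0-\eta$.

**Proposition 4.** *Consider a task from Section 3 that satisfies (1), and fix $c,\delta>0$.*

*(a) Suppose an attack has $O(\log^7N)$ independent views of each record, makes at most $m$ label queries, and outputs one guess per record. If, for some learner, $\hat x_j$ exposes $x_j$ for at least $cN$ indices in expectation, then $m=\Omega(Nd/\log C)$.*

*(b) If $\kappa>1$, there is a learner with accuracy $1-o(1)$ against which any attacker with no views and at most $N^{\kappa-\delta}$ guesses exposes $o(N)$ records in expectation. This holds even if the attacker has the parameters.*

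**Number of Queries Needed.** When $D(I)<D_0$, part (a) shows that Algorithm 1 is optimal up to logarithmic factors. On these tasks, the order $Nd$ that Barzilai et al. obtained for exact kernel evaluations also governs label queries to arbitrary models.

**Number of Candidates Needed.** By part (b), the list in Algorithm 2 is unavoidable when $D(I)<D_0$, and its exponent must grow with $\kappa$. We do not know the best exponent between $\kappa$ and $2\kappa-1$.

## 7 Discussion and Limitations

On the tasks studied here, hiding or obfuscating a stateless model protects no better than randomizing its training symbols and publishing the result.

The results are asymptotic, and the logarithmic exponents are not optimized. They assume independent features over fixed alphabets, and recovery is approximate. In contrast, Barzilai et al. allow arbitrary data and identify it exactly, for a restricted class of models.

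Algorithm 1 needs views that are independent given the record. Several examples from one latent subpopulation need not satisfy this. Algorithm 2 has no such requirement, and it is the one that applies to the task of Brown et al. Stateful defenses and strongly dependent features remain open.

## A Proofs

We take $N$ large. Implicit constants depend on the task and never on the learner or the model. We use repeatedly that $R=\Theta(L)$ and that $e^{-\sqrt R}$ is smaller than any fixed power of $1/R$.

### A.1 Basic Estimates

By (1), both $\rho$ and $\sqrt{\log N/d}$ are $O(R^{-39})$. Each $\langle\mu_i,\mu_j\rangle$ is $\rho^2d=O(R^2)$ times an average of $d$ bounded independent variables. Their mean is $I_{\max}$ if $i=j$ and $0$ otherwise. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$,
$$\mu_j\in B,\qquad |\langle\mu_i,\mu_j\rangle|\le R^{-36},\qquad \Big\|\frac1d\sum_k\delta_{x_{jk}}-P\Big\|_1\le\frac1R\qquad\text{for all }i\ne j. \tag{4}$$

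Through Appendix A.3, we fix records satisfying (4) and an arbitrary model $f$. Define
$$\Delta_j=g_{y_j}(\mu_j)-g_{y_j}(0).$$

**Lemma 5.** *Let $w,\mu\in B$.*

*(i) We have $\|J(w)\|^2\le2$. The second derivative of $g_y$ at $w$ in direction $v$ is at most $3\|v\|^2$ in absolute value.*

*(ii) If $\xi\sim\pi_\mu$, then Probe$(\xi,s,w)$ has mean $J(s\mu+(1-s)w)$ and expected squared norm at most $4/(1-s)$.*

*Proof.* (i) The density of $\pi_{w+tv}$ with respect to $\pi_w$ is $\prod_k(1+t\sigma_k)$, where $\sigma_k=v_k(z_k)/(1+w_k(z_k))$. Under $\pi_w$, the $\sigma_k$ are independent and centered, and $\sum_k\mathbb E\sigma_k^2\le2\|v\|^2$.

The first derivative of $g_y$ is $\mathbb E[\mathbf 1\{f=y\}\sum_k\sigma_k]$. By Cauchy–Schwarz, $\|\nabla g_y(w)\|^2\le2g_y(w)$, and we sum over $y$. The second derivative is $\mathbb E[\mathbf 1\{f=y\}\sum_{k\ne l}\sigma_k\sigma_l]$, and $\mathbb E(\sum_{k\ne l}\sigma_k\sigma_l)^2\le8\|v\|^4$.

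(ii) The query $z$ has law $\pi_\gamma$, where $\gamma=s\mu+(1-s)w$. Write $z^{k\leftarrow b}$ for $z$ with its $k$th symbol replaced by $b$. Then
$$\mathbb E\big[\mathbf 1\{f(z)=y\}\langle\Gamma,v\rangle\big]=\sum_k\sum_b\pi(b)v_k(b)\Pr\big(f(z^{k\leftarrow b})=y\big)=\langle\nabla g_y(\gamma),v\rangle .$$

Given $\xi$, the summands of $\langle\Gamma,v\rangle$ are independent and centered, so $\mathbb E[\langle\Gamma,v\rangle^2\mid\xi]\le2\|v\|^2/(1-s)$. As in (i), the conditional mean of $e_{f(z)}\otimes\Gamma$ has squared norm at most $2/(1-s)$. Since $\dim\mathcal H\le d|\mathcal Z|$, its total conditional variance is at most $2d|\mathcal Z|/(1-s)$. Averaging divides this variance by $d|\mathcal Z|$. ∎

**Lemma 6.** *For $u\in B$, let $\Lambda_u(z)=\prod_k(1+u_k(z_k))$. Then*
$$\pi_u\big(\Lambda_u>e^{\|u\|^2/2+R^{3/2}}\big)\le e^{-\sqrt R}.$$
*Consequently, if a randomized procedure succeeds with probability $\theta$ on $z\sim\pi_u$, it succeeds on $z\sim\pi^d$ with probability at least $e^{-R^2/2-R^{3/2}}(\theta-e^{-\sqrt R})$.*

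*Proof.* Let $\lambda=R^{-1/2}$. For $|t|\le1/R$, Taylor's theorem gives
$$(1+t)^{1+\lambda}\le1+(1+\lambda)t+\frac{\lambda(1+\lambda)t^2}{2(1-1/R)} .$$
Therefore
$$\mathbb E_{\pi_u}\Lambda_u^\lambda=\prod_k\mathbb E_\pi(1+u_k)^{1+\lambda}\le\exp\Big(\lambda\big(\tfrac12\|u\|^2+\tfrac12R^{3/2}+O(R)\big)\Big).$$
Markov's inequality bounds the tail by $e^{-R/2+O(\sqrt R)}$. For the consequence, discard the tail event and use $d\pi^d/d\pi_u=1/\Lambda_u$. ∎

**Lemma 7.** *Let $\|m_j\|\le1$, and let $|\langle m_i,m_j\rangle|\le\theta^2/2$ for $i\ne j$. If $\|v\|\le1$, then $|\langle m_j,v\rangle|>\theta$ for at most $2/\theta^2$ indices $j$.*

*Proof.* Suppose there are $k$ such indices. With suitable signs, $k^2\theta^2\le\|\sum\pm m_j\|^2\le k+k^2\theta^2/2$. ∎

**Lemma 8.** *If $v$ is a witness for record $j$, then with probability $1-O(1/R)$, Decode$(v)$ has loss at most $D(I)+o(1)$ on $x_j$. The bound is uniform in $v$ and $x_j$.*

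*Proof.* By (2) and (4), the tuple $(\delta_{x_{jk}})_k$ lies in $\mathcal P(v)$. The expected loss is therefore at most the value of the program. By the minimax theorem, this value is
$$\max_{p\in\mathcal P(v)}\frac1d\sum_k\mathsf r(p_k).$$
By Cauchy–Schwarz, every $p\in\mathcal P(v)$ satisfies $d^{-1}\sum_k\|h_{p_k}\|^2\ge(1-R^{-1/3})^2I_N$.

Suppose the value exceeded $D(I)$ by a fixed amount along a sequence with $N\to\infty$. The empirical laws of the maximizing tuples would have a weakly convergent subsequence on the simplex. Its limit would have mean $P$, satisfy $\mathbb E\|h_p\|^2\ge I$, and have $\mathbb E\,\mathsf r(p)>D(I)$. This contradicts Definition 1.

Finally, by Hoeffding's inequality, the loss exceeds its mean by $1/R$ with probability at most $e^{-2d/R^2}$. ∎

### A.2 Analysis of Algorithm 1

Each $K_j$ is convex and contains $0$, so $u_j\in K_j$ in every run. Put $r_0=\sqrt{L^2-4R^{3/2}}$.

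**Lemma 9.** *In every run, every set $U\subseteq\{j:\|u_j\|<r_0\}$ satisfies*
$$\sum_{j\in U}\big(g_{y_j}(u_j)-g_{y_j}(0)\big)=O(N/R).$$

*Proof.* Fix the vectors $u_j$. Expectations in this proof are over $z\sim\pi^d$ and the randomness of $f(z)$. Let
$$\Theta=e^{r_0^2/2+R^{3/2}}=Ne^{-R^{3/2}},\qquad G_j=\Lambda_{u_j}\mathbf 1\{\Lambda_{u_j}\le\Theta\},\qquad \zeta=e^{-\sqrt R}.$$
For $j\in U$, Lemma 6 gives $1-\zeta\le\mathbb EG_j\le1$. Since $g_y(u_j)=\mathbb E[\mathbf 1\{f=y\}\Lambda_{u_j}]$, it follows that
$$g_y(u_j)-g_y(0)\le\zeta+\mathbb E\big[\mathbf 1\{f=y\}(G_j-\mathbb EG_j)\big]. \tag{5}$$

For all $i,j\in U$, we have $\mathrm{Cov}(G_i,G_j)\le\Theta$. We also have
$$\mathbb EG_iG_j\le\prod_k\big(1+\langle u_{ik},u_{jk}\rangle\big)\le e^{\langle u_i,u_j\rangle}.$$
So if $|\langle u_i,u_j\rangle|\le2R^{-2}$, the covariance is at most $e^{2/R^2}-(1-\zeta)^2\le3R^{-2}$. Because $u_j\in K_j$, at most $R^{13}$ indices $i<j$ violate this condition. With $U_y=\{j\in U:y_j=y\}$, we obtain
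$$\mathrm{Var}\Big(\sum_{j\in U_y}G_j\Big)\le3R^{13}\Theta|U_y|+3R^{-2}|U_y|^2 .$$

Sum (5) over $U_y$, apply Cauchy–Schwarz, and sum over $y$. The total is at most
$$\zeta N+\sum_y\sqrt{g_y(0)}\Big(\sqrt{3R^{13}\Theta|U_y|}+\frac{\sqrt3\,|U_y|}R\Big)\le\zeta N+\sqrt{3R^{13}\Theta N}+\frac{\sqrt3\,N}R .$$
The last step uses $\sum_yg_y(0)=1$. Each term is $O(N/R)$. ∎

**Proposition 10.** *Call $j$ missed if $u_j$ is not a witness for record $j$. Then $\mathbb E\sum_{j\text{ missed}}(\Delta_j)_+=O(N/R)$.*

*Proof.* **Feasibility.** Apply Lemma 7 to the vectors $\mu_j/R$ and $v=u_i/R$, with $\theta=R^{-4}$. For each $i$ it gives
$$\sum_j\big(|\langle\mu_j,u_i\rangle|-R^{-2}\big)_+\le2R^{10}.$$
Summing over $i$ shows that, in every run, $\mu_j\notin K_j$ for at most $2N/R$ indices.

**Estimation.** Fix $j$, write $\mu=\mu_j$, and set
$$\gamma_t=(1-t/T)\mu+\frac1T\sum_{i<t}w_i\in B .$$
Then $\gamma_0=\mu$, $\gamma_T=u_j$, and $\gamma_{t+1}-\gamma_t=(w_t-\mu)/T$.

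For $1\le t<T$, conditionally on the past, Lemma 5(ii) gives $\mathbb E\|A_t-J(\gamma_t)\|^2\le4T/n$. Independently, $\hat\mu_t$ has mean $\mu$ and covariance at most $2/n$ times the identity. If $\|A_t-J(\gamma_t)\|\le R^{-2}$, then $\|A_t\|\le2$, and so $\mathbb E\|A_t(\hat\mu_t-\mu)\|^2\le8/n$. By Markov's inequality,
$$\|A_t-J(\gamma_t)\|\le R^{-2}\quad\text{and}\quad\|A_t(\hat\mu_t-\mu)\|\le R^{-2}\qquad\text{for all }1\le t<T, \tag{6}$$
except with probability at most $T(4T+8)R^4/n=O(1/R)$.

Call $j$ *good* if $\mu_j\in K_j$ and (6) holds. The expected number of other indices is $O(N/R)$.

**Good indices.** For good $j$, the vector $\mu$ is feasible in every program. The optimality condition for a point of least norm gives $\langle w_t,\mu\rangle\ge\|w_t\|^2$, which also holds for $w_0=0$. By convexity,
$$\langle u_j,\mu_j\rangle\ge\|u_j\|^2. \tag{7}$$

For $t\ge1$, (6) and the constraint on $w_t$ give $\|J(\gamma_t)(w_t-\mu)\|\le2R^{-2}+2R^{-1}$. By Lemma 5(i),
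$$|g_y(\gamma_{t+1})-g_y(\gamma_t)|\le\frac4{RT}+\frac{6R^2}{T^2}.$$
The step $t=0$ changes $g_y$ by at most $2R/T$. Adding the steps yields
$$|g_y(u_j)-g_y(\mu_j)|=O(1/R)\qquad\text{for every }y. \tag{8}$$

If $j$ is good and $\|u_j\|\ge r_0=(1-O(R^{-1/2}))L$, then (7) shows that $u_j$ is a witness. Let $U$ be the set of good indices with $\|u_j\|<r_0$ and $\Delta_j>0$. By (8) and Lemma 9, $\sum_{j\in U}\Delta_j=O(N/R)$. ∎

### A.3 Analysis of Algorithm 2

**Lemma 11.** *Suppose a test accepts with probability at most $\alpha$ under $\pi^d$, and at least $\varepsilon$ under $\pi_{\mu_j}$. Draw $z\sim\pi_{\mu_j}$. With probability at least $\varepsilon/4$, the test accepts $z$ and Sharpen returns a witness for record $j$.*

*Proof.* Write $\mu=\mu_j$ and $\lambda=R^{-1/2}$. The functions $v_k,w_k\in H$ in (3) depend only on $z_{<k}$, and
$$\prod_k\big(1+v_k(z_k)\big)=\frac{a(z)+\alpha}{F(\emptyset)}\ge\frac{a(z)}{2\alpha}. \tag{9}$$

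Fix $k$ and put $\omega=\|v_k\|_\infty$. For $-1<t\le\omega$, Taylor's theorem gives
$$(1+t)^\lambda\le1+\lambda t-\frac{\lambda(1-\lambda)t^2}{2(1+\omega)^2}.$$
Since $z_k$ has law $(1+\mu_k)\pi\ge(1-1/R)\pi$,
$$\mathbb E\big[(1+v_k(z_k))^\lambda\mid z_{<k}\big]\le1+\lambda\Big(\langle v_k,\mu_k\rangle-\tfrac12(1-\lambda)(1-1/R)\|w_k\|^2\Big).$$

The function $1+v_k$ is a density with respect to $\pi$, so $\omega\le1/\min_b\pi(b)$. Hence $\omega=(1+\omega)\|w_k\|_\infty=O(\|w_k\|)$. As $v_k=w_k+\omega w_k$, this gives
$$\langle v_k,\mu_k\rangle\le\langle w_k,\mu_k\rangle+O(1/R)\|w_k\|^2 .$$
The conditional expectation above is therefore at most $\exp\big(\lambda\langle w_k,\mu_k\rangle-\frac\lambda2(1-2\lambda)\|w_k\|^2\big)$.

Dividing each factor $(1+v_k(z_k))^\lambda$ by this bound and multiplying gives a nonnegative supermartingale. By Markov's inequality and (9), except with probability $e^{-\lambda R}=e^{-\sqrt R}$,
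$$\log\frac{a(z)}{2\alpha}\le\langle w,\mu\rangle-\tfrac12(1-2\lambda)\|w\|^2+R. \tag{10}$$

With probability at least $\varepsilon/2$, the test accepts and $a(z)\ge\varepsilon/2$. The left side of (10) is then at least $\log N-O(\log R)$. When (10) also holds,
$$\langle w,\mu\rangle\ge(\log N-2R)+\tfrac12(1-2\lambda)\|w\|^2\ge\big(1-O(R^{-1/2})\big)L\|w\|,$$
by the inequality of arithmetic and geometric means. The first inequality also gives $\|w\|\ge(\log N-2R)/R=\Omega(R)$.

Since $1/N\le F\le2$, the sampling accuracy ensures $\|\hat w-w\|\le1$, except with probability $1/N$. Replacing $w$ by $\hat w$ then changes both $\langle w,\mu\rangle$ and $\|w\|$ by a factor $1+O(1/R)$, so $\hat w$ satisfies (2). The total probability is at least $\varepsilon/2-e^{-\sqrt R}-1/N\ge\varepsilon/4$. ∎

**Proposition 12.** *Call $j$ missed if no entry in the output of Algorithm 2 was decoded from a witness for record $j$. Then $\mathbb E\sum_{j\text{ missed}}(\Delta_j)_+=O(N/R)$.*

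*Proof.* Each $K'_t$ is closed, convex and contains $0$, so $\|\psi_t(z)\|\le1$. Put $m_j=e_{y_j}\otimes\mu_j/R$. By (4), $\|m_j\|\le1$ and $|\langle m_i,m_j\rangle|\le R^{-38}$ for $i\ne j$.

**All tests accept rarely.** We use the VC bound (Vershynin, 2018, Theorem 8.3.23). For a class of events of VC dimension $k$, the expected maximal difference between probabilities and frequencies in $n'$ i.i.d. samples is $O(\sqrt{k/n'})$. Halfspaces in $\mathcal H^C$ have $k=O(Nd|\mathcal Z|)$. So, except with probability $O(T'/\sqrt N)$, this difference is at most $1/N$ in every round.

If $t<t'$, then $W\in K'_{t'}\subseteq K'_{t+1}$. Thus $\langle W,V_{ti}\rangle>2\varepsilon$ for at most a fraction $M/(\varepsilon N)$ of the indices $i$. Every possible test therefore accepts with probability at most $\alpha$ under $\pi^d$.

Fix an outcome of Step 2 with this property. The expected length of the list is at most $T'^2Q^2\alpha$, so Step 4 discards it with probability at most $1/R$.

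**Most records satisfy the constraints.** Lemma 7 with $\theta=\varepsilon\tau=\Theta(R^{-18})$ gives, for every $\|V\|\le1$,
$$\sum_j\big(|\langle m_j/\tau,V\rangle|-\varepsilon\big)_+\le\frac2{\varepsilon^2\tau^3}.$$
Averaging over the $V_{ti}$ shows that each round excludes $m_j/\tau$ for at most $2N/(RT')$ indices. Hence $m_j/\tau$ lies in every $K'_t$ for all but $2N/R$ indices.

Fix such a $j$ with $\Delta_j\ge4/R$, and write $y=y_j$. It suffices to show that Step 3 finds a witness for $j$ with probability $1-O(1/R)$.

**A weak fingerprint.** Let $z\sim\pi_{\mu_j}$ and $s_0=1-R^{-2}$. Let $A$ be the output of Probe in the definition of $\phi$. By Lemma 5, $\mathbb E\|A\|^2\le4R^2$ and
$$\mathbb E\langle A,e_y\otimes\mu_j\rangle=\frac{g_y(s_0\mu_j)-g_y(0)}{s_0}\ge\Delta_j-\frac2R\ge\frac2R .$$
Discarding the event $\|A\|>4R^4$ loses at most $R\,\mathbb E\|A\|^2/(4R^4)\le1/R$. Thus $\mathbb E\langle\phi(z),m_j\rangle\ge R^{-6}/4=2\tau$.

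**Projection preserves it.** Write $\phi=\phi(z)$, and let $\psi$ be its projection onto $K'_t$. Since $m_j/\tau\in K'_t$, we have $\langle\phi-\psi,m_j/\tau-\psi\rangle\le0$. Therefore
$$\langle\phi-\psi,m_j\rangle\le\tau\langle\phi-\psi,\psi\rangle\le\tau .$$
The means $b_t=\mathbb E_{z\sim\pi_{\mu_j}}\psi_t(z)$ thus satisfy $\|b_t\|\le1$ and $\langle b_t,m_j\rangle\ge\tau$. It follows that
$$\sum_{t\ne t'}\langle b_t,b_{t'}\rangle\ge T'^2\tau^2-T'\ge T'^2\tau^2/2 .$$
So some pair $t<t'$ has $\langle b_t,b_{t'}\rangle\ge\tau^2/2=4\varepsilon$.

**Finding a witness.** For independent views $z,z'$ of $x_j$, the variable $\langle\psi_{t'}(z'),\psi_t(z)\rangle$ is at most $1$ and has mean at least $4\varepsilon$. It therefore exceeds $2\varepsilon$ with probability at least $2\varepsilon$. Hence, with probability at least $\varepsilon$, the vector $W=\psi_{t'}(z')$ defines a test that accepts a view of $x_j$ with probability at least $\varepsilon$.

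By Lemma 6, an event of probability at least $\varepsilon/4$ under $\pi_{\mu_j}$ occurs in one of $Q$ independent trials under $\pi^d$, except with probability at most $\exp(-\varepsilon e^{R^{3/2}}/8)$. Apply this first to $z'$, to obtain such a test. Then apply it to $z$ and the event of Lemma 11, to obtain a witness. ∎

### A.4 Proof of Theorem 2

For every model, $\sum_jg_{y_j}(0)\le N\,\mathrm{acc}_0$, because $\sum_yg_y(0)=1$. Averaging over the records and the learner gives
$$\mathbb E\sum_j\Delta_j\ge N(\mathrm{acc}-\mathrm{acc}_0).$$
Since $\Delta_j\le1$, the number of indices that are not missed is at least $\sum_j\Delta_j-\sum_{j\text{ missed}}(\Delta_j)_+$. Condition (4) fails with probability at most $1/N$. By Proposition 10 or 12, the expected number of such indices is at least $N(\mathrm{acc}-\mathrm{acc}_0-O(1/R))$. Lemma 8 then gives the bound on the loss.

Algorithm 1 uses at most $2nT=O(R^{14})=O(\log^7N)$ views per record and $NnTd|\mathcal Z|$ queries. In Algorithm 2, $Q=N^{\kappa+o(1)}$ and $\alpha=N^{-1+o(1)}$, which gives the list size. Sharpen needs polynomially many runs of the test, by Hoeffding's inequality. All loops and convex programs have polynomial size. ∎

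### A.5 Proof of Theorem 3

**The learner.** Take a maximizer in Definition 1. Mix it, with weight $\eta/2$, with the law of $\delta_x$ for $x\sim P$. The resulting law satisfies
$$\mathbb Ep=P,\qquad I':=\mathbb E\|h_p\|^2>I,\qquad \mathbb E\,\mathsf r(p)\ge D(I)-\eta/2 .$$
By Carathéodory's theorem, we may take it to have finite support, with weights $\omega_p$.

For $j\in S$, replace each symbol $x_{jk}$ independently by a distribution $p_{jk}$, choosing $p$ with probability $\omega_p\,p(x_{jk})/P(x_{jk})$. Then $p_{jk}$ has the law above and is the posterior of $x_{jk}$.

Let $e(z)$ be the one-hot encoding of $z$, and let $c_j=(h_{p_{jk}}(b))_{k,b}$. Put
$$s_j(z)=\langle e(z),c_j\rangle=\sum_kh_{p_{jk}}(z_k),$$
where this inner product is Euclidean. Choose constants $1<a_1<a_2<\sqrt{I'/I}$, and set $t_i=a_iL\sqrt{dI'}$.

Use the kernel $\exp(-\|e(z)-c\|^2/2)$. Give the center $c_j$ label $y_j$ and coefficient $e^{\|c_j\|^2/2}$. Add a center at $0$ with label $y_0$ and coefficient $e^{t_2}$. Up to a common factor, the score of $y_0$ is $e^{t_2}$, and the score of $y\ne y_0$ is $\sum_{j\in S,\,y_j=y}e^{s_j(z)}$. The model predicts a label of highest score.

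**Accuracy.** Let $z$ be a view of $x_j$. For $i\in S\setminus\{j\}$, $s_i(z)$ is a sum of $d$ independent, bounded, centered variables of variance $I'$. Bernstein's inequality gives
$$\Pr\big(s_i(z)>t_1\big)\le N^{-a_1^2+o(1)}. \tag{11}$$
Since $t_2-t_1>\log N$, with probability $1-o(1)$ we have $\sum_{i\in S\setminus\{j\}}e^{s_i(z)}<e^{t_2}$. On this event the prediction is correct if $y_j=y_0$.

If $j\in S$, then $s_j(z)$ has mean $\rho dI'=\sqrt{I'/I_N}\,L\sqrt{dI'}$ and variance $O(d)$. So $s_j(z)>t_2$ with probability $1-o(1)$, and the prediction is again correct.

**Protection.** Set $p_{jk}=P$ for $j\notin S$. Condition on all the $p_{jk}$, the attacker's views and its coins. This fixes its guesses. The symbols $x_{jk}$ remain independent. Each view changes the posterior probabilities of a symbol by a factor $1+O(\rho)$, so its posterior is within $O(\rho\log^7N)=o(1)$ of $p_{jk}$.

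Each guess therefore has conditional expected loss at least $d^{-1}\sum_k\mathsf r(p_{jk})-o(1)$ on $x_j$. This average equals $D_0$ for $j\notin S$. For $j\in S$, it is at least $D(I)-2\eta/3$, except with probability $e^{-\Omega(d)}$. By Hoeffding's inequality, a loss falls $\eta/4$ below its conditional mean with probability $e^{-\Omega(d)}$. A union bound over $N$ records and $e^{o(d)}$ guesses completes the proof. ∎

If $|S|=N^{o(1)}$, any $a_1>0$ suffices in (11). We can then start from the constant law $p=P$ in place of the maximizer, and obtain loss at least $D_0-\eta$ on every record, as stated in Section 5.

### A.6 Proof of Proposition 4

(a) Condition on the views and the attacker's coins. There are then at most $C^m$ possible outputs. The symbols of the records are independent, with laws within $o(1)$ of $P$. For a fixed output, the events that $\hat x_j$ exposes $x_j$ are independent. By Hoeffding's inequality, each has probability at most $e^{-\eta^2d/2}$.

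The probability that at least $cN/2$ records are exposed is thus at most $C^m2^Ne^{-c\eta^2Nd/4}$. By assumption it is at least $c/2$. Hence $m=\Omega(Nd/\log C)$.

(b) We may assume $\delta<\kappa-1$. Let $K=\lceil N^{\kappa-1-\delta/2}\rceil$. For each $j$, the learner draws $K-1$ decoys from $P^d$. It stores them together with $x_j$, in random order, all with label $y_j$. On input $z$, it returns the label of a stored string $x$ that maximizes $\sum_kh_{x_k}(z_k)$.

Choose $a_1$ with $\kappa-\delta/2<a_1^2<\kappa$. The estimates in Appendix A.5 apply with $I'=I_{\max}$. They show that, with probability $1-o(1)$, the true record is the only stored string whose score exceeds $t_1$. The accuracy is therefore $1-o(1)$.

For $r$ independent strings, the least average loss of a common guess is $d^{-1}\sum_k\mathsf r(\hat P_k)$, where $\hat P_k$ is the empirical law of their $k$th symbols. For a large enough constant $r$, its mean is at least $D_0-\eta/2$. By Hoeffding's inequality and a union bound over $(NK)^r$ tuples, with probability $1-o(1)$ no guess exposes $r$ stored strings.

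On this event, the attacker exposes at most $rN^{\kappa-\delta}$ stored strings. Given the model, each stored string is a true record with probability $1/K$. The expected number of exposed records is thus at most $rN^{\kappa-\delta}/K+o(N)=o(N)$. ∎
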